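# Learning node selecting tree transducers without state merging

Claude

*Autonomous unpublished manuscript*

**Abstract** Carme, Gilleron, Lemay, and Niehren (2007) showed that monadic queries represented by deterministic node selecting tree transducers (NSTTs) can be identified from polynomial time and data, given completely annotated examples. Their proof rests on the correctness of the state merging algorithm RPNI for trees and on an ambiguity test for tree automata.

We give a short proof that needs neither result. The learner picks its states in one scan of the subtrees of the sample, reads off its rules, and tests the resulting automaton once. It runs in cubic time. Every deterministic NSTT of size $n$ has a characteristic sample of at most $16n^2$ examples, whether or not it accepts the trees in which nothing is selected.

**Keywords** Grammatical inference · Tree automata · Monadic queries · Characteristic samples

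## 1. Inferring node selection queries from annotated trees

A program that extracts data from Web pages can be viewed as a query that selects nodes in parse trees. A user can describe such a query by marking all the wanted nodes on a few pages. Carme et al. (2007), extending Carme, Lemay, and Niehren (2004a), represent queries by tree automata called NSTTs. Their main learnability result, Theorem 1 of their article, says that a polynomial time learner recovers every query defined by a deterministic NSTT from polynomially many well-chosen examples, and that further correct examples do not mislead it.

There are two classical ways to obtain results of this kind.

- *State merging.* RPNI (Oncina & García, 1992, 1993) starts from an automaton for the positive examples and tries to merge its states in a suitable order. Each merge triggers further merges that restore determinism, and is undone if a test fails. Carme et al. take this route, with a test derived from Seidl (1989). The extensions to $n$-ary queries (Lemay, Niehren, & Gilleron, 2006) and to pruning strategies (Niehren et al., 2013) also build on RPNI. For $\omega$-words, Bohn and Löding (2021) insert transitions instead of merging states, with a test for each insertion.
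- *Selection of distinguishable states.* Gold (1978) takes as states a set of words that the sample shows to be pairwise inequivalent, and falls back on a table of the sample when this fails. This pattern recurs for $\omega$-automata (Angluin, Fisman, & Shoval, 2020). Related ideas appear in active learning, for trees in Besombes and Marion (2007) and under the name of apartness in Vaandrager et al. (2022).

In this article, we prove the theorem along the second route. No intermediate automaton is built, so no invariant about merges or partial hypotheses is needed. The order on trees need not be compatible with contexts. Identification follows from one induction along the scan and one induction on trees, and no external theorem is used.

The ingredients have precedents. Besides Gold's scheme, we use the Myhill–Nerode congruence and a kernel of least representatives, as in the characteristic samples of Oncina and García. From Carme et al. we take the observation that one complete annotation refutes all other annotations of the same tree, and the use of functionality as a test. Our contribution is the direct argument that combines them. It also handles a point that the original argument passes over, namely that the target NSTT may reject trees without selected nodes.

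Section 2 fixes the notation and Section 3 gives the functionality test. Section 4 presents the learner and proves the theorem. The appendix (Section A), which the proof does not need, shows why trees without selected nodes require care.

## 2. Tree automata and NSTTs

### 2.1. Automata for binary trees

A *tree* over a finite alphabet is a term $f(u_1,\dots,u_k)$, where $f$ is a label, $k\in\{0,2\}$, and the $u_i$ are trees. A *context* $c$ is a tree with one leaf replaced by a hole $\square$, and $c[u]$ is the result of filling the hole with $u$. The *empty context* is $\square$.

A *tree automaton* $A$ has finitely many states, some of them final, and rules $f(p_1,\dots,p_k)\to p$. Such a rule lets $f(u_1,\dots,u_k)$ *evaluate* to $p$ whenever each $u_i$ evaluates to $p_i$. The language $L(A)$ consists of the trees that evaluate to a final state. The size $|A|$ is the number of states plus the number of rules. The automaton is *deterministic* if no two rules share a left-hand side. Every tree then evaluates to at most one state.

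A finite set $S$ of trees is recognized by its deterministic *table automaton* $T(S)$. Its states are the subtrees of trees in $S$, its final states are the trees in $S$, and each state $u=f(u_1,\dots,u_k)$ has the rule $f(u_1,\dots,u_k)\to u$.

### 2.2. Queries and annotated trees

A *query* $q$ maps every tree $t$ over an alphabet $\Sigma$ to a set $q(t)$ of its nodes. An *annotated tree* is a tree $s$ over $\Sigma\times\{0,1\}$. We write $a_b$ for $(a,b)$, and $\pi(s)$ for the tree obtained by erasing the bits. We call $s$ *blank* if all its bits are $0$. For a set $X$ of annotated trees, $X^+$ denotes the set of its non-blank members.

The *completely annotated example* $t\times q(t)$ is the annotation of $t$ with bit $1$ exactly on $q(t)$. Let $\mathsf{lan}_q$ be the set of all these examples. For instance, the query that selects every `link` followed by `mail` has the following examples, written in unranked notation (Section 2.3):

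$$\mathtt{row}_0(\mathtt{link}_1,\mathtt{mail}_0)\qquad\text{and}\qquad \mathtt{row}_0(\mathtt{link}_0,\mathtt{fax}_0).$$

*Definition 1.* A set of annotated trees is *functional* if $\pi$ is injective on it. An NSTT is a tree automaton $A$ over $\Sigma\times\{0,1\}$ with a functional language. Its query $q_A$ selects in $t$ the nodes with bit $1$ in the accepted annotation of $t$, and selects nothing if no annotation of $t$ is accepted.

Thus an NSTT must accept the non-blank examples for its query, may accept any of the blank ones, and accepts nothing else. In particular, for every NSTT $A$ and query $q$:

$$q_A=q\quad\Longleftrightarrow\quad L(A)^+=\mathsf{lan}_q^+. \tag{1}$$

### 2.3. Unranked trees

On unranked trees, NSTTs are stepwise automata (Carme, Niehren, & Tommasi, 2004b). These are the automata above in another notation. Write an unranked tree $a(t_1,\dots,t_j)$ recursively as $(\cdots(a\,@\,t_1)\,@\cdots)\,@\,t_j$. This is a bijection onto the binary trees with ordinary labels at the leaves and a new symbol $@$ at all inner nodes. The stepwise transitions $p_0\xrightarrow{a}p$ from the initial state and $p_1\xrightarrow{p_2}p$ are the rules $a\to p$ and $@(p_1,p_2)\to p$. In annotated trees, $@$ always has bit $0$.

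These encodings are closed under taking subtrees and under replacing a subtree by another encoding. Our learner uses only symbols of its sample, with the arities they have there. Everything below therefore holds for unranked trees as well, reading "tree" as "encoding".

## 3. Deciding functionality in quadratic time

We run an automaton on two annotations of the same tree and record whether they differ. This is the standard squaring construction (see Béal et al., 2003, for words). Carme et al. (2007, Section A) use a similar saturation for pruned trees.

**Proposition 1.** *For a possibly nondeterministic tree automaton $B$ over $\Sigma\times\{0,1\}$, one can decide in time $O(|B|^2)$ whether $L(B)$ is functional.*

**Proof:** Write $[\phi]$ for the truth value of $\phi$. Let $D$ be the least set of triples closed under the following inference, for all pairs of rules of $B$ with the same $a$ and $k$:

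$$\frac{a_b(p_1,\dots,p_k)\to p\qquad a_{b'}(p'_1,\dots,p'_k)\to p'\qquad (p_i,p'_i,d_i)\in D\text{ for all }i}{(p,\ p',\ [b\ne b']\vee d_1\vee\dots\vee d_k)\in D}$$

Two annotations of a tree differ exactly when they differ at the root or in the subtree of some child. Hence $(p,p',d)\in D$ if and only if there are trees $s,s'$ that evaluate to $p,p'$, with $\pi(s)=\pi(s')$ and $d=[s\neq s']$. One direction is by induction on inferences, the other by induction on $\pi(s)$. So $L(B)$ is functional if and only if $D$ contains no $(p,p',1)$ with $p$ and $p'$ final.

Each pair of rules gives at most four inferences, each with at most two premises in $D$. We keep a count of the missing premises of every inference, and apply the inference when its count reaches zero (Dowling & Gallier, 1984). This computes $D$ in time $O(|B|^2)$. □

## 4. Learning NSTTs in one scan of the sample

### 4.1. The learning model

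A *sample* is a finite functional set $S$ of annotated trees. Its size is its total number of nodes. A query $q$ is *compatible* with $S$ if $S\subseteq\mathsf{lan}_q$. Requiring functionality loses nothing, since no query is compatible with a set that is not functional.

The model is Definition 7 of Carme et al. (2007), which adapts Gold (1978) and de la Higuera (1997).

*Definition 2.* Queries represented by deterministic NSTTs are *identifiable from polynomial time and data from completely annotated examples* if some algorithm `learner` has the following properties:

1. On every sample $S$, it returns in polynomial time a deterministic NSTT whose query is compatible with $S$.
2. Every deterministic NSTT $A$ has a sample $\mathsf{char}(A)\subseteq\mathsf{lan}_{q_A}$, of cardinality polynomial in $|A|$, such that $\mathtt{learner}(S)$ defines $q_A$ whenever $\mathsf{char}(A)\subseteq S\subseteq\mathsf{lan}_{q_A}$.

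### 4.2. The learning algorithm

We say that $S$ *covers* an annotated tree $s$ if $S$ contains some annotation of $\pi(s)$. If $S\subseteq\mathsf{lan}_q$, that annotation is the only annotation of $\pi(s)$ in $\mathsf{lan}_q$. Therefore:

$$\text{if } S\subseteq\mathsf{lan}_q \text{ and } S \text{ covers } s,\text{ then}\quad s\in S^+\Longleftrightarrow s\in\mathsf{lan}_q^+. \tag{2}$$

*Definition 3.* Annotated trees $u$ and $v$ *conflict* in $S$ if, for some context $c$, the sample covers both $c[u]$ and $c[v]$, and exactly one of them belongs to $S^+$.

In the sample formed by the two examples of Section 2.2, the leaves $\mathtt{mail}_0$ and $\mathtt{fax}_0$ conflict because of the context $\mathtt{row}_0(\mathtt{link}_1,\square)$.

We order annotated trees by size and break ties lexicographically. Apart from the cost of comparisons, we use only that this is a well-order. The learner is given in Fig. 1.

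```
learner(S)

  U ← the set of subtrees of trees in S⁺
  R ← ∅
  For u ∈ U in increasing order do
      If u conflicts with every r ∈ R then add u to R

  H ← the automaton with states R, final states R ∩ S⁺, and,
      for each u = f(r₁,…,rₖ) ∈ U with r₁,…,rₖ ∈ R, the rule
          f(r₁,…,rₖ) → the least r ∈ R not in conflict with u

  If S⁺ ⊆ L(H) and L(H) ∪ S is functional
      then output H
      else output T(S)
```

**Fig. 1** Learning without state merging

The right-hand side of each rule exists. If $u$ was added to $R$, it does not conflict with itself. If it was not added, some member of $R$ does not conflict with it.

**Lemma 1.** *On a sample $S$ of size $m$,* `learner` *returns in time $O(m^3)$ a deterministic* NSTT *whose query is compatible with $S$.*

**Proof:** Both $H$ and $T(S)$ are deterministic. Whichever is returned, its language $X$ contains $S^+$, and $X\cup S$ is functional. So the output is an NSTT that accepts every non-blank example in $S$, and accepts no other annotation of the tree underlying a blank example in $S$. This gives compatibility.

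There are at most $m$ ways to write a tree of $S^+$ as $c[u]$, so $|U|\le m$. To find all conflicts within $U$, we form $c[v]$ for each of these decompositions and each $v\in U$. Comparing one such tree with the whole sample takes time $O(m)$, counting label comparisons at unit cost. This gives $O(m^3)$ in total, which also suffices to sort $U$, build $H$ and $T(S)$, and run $H$ on $S^+$. Finally, $L(H)\cup S$ is recognized by the disjoint union of $H$ and $T(S)$. This automaton has size $O(m)$, and Proposition 1 applies to it. □

### 4.3. Characteristic samples

Fix a deterministic NSTT $A$ of size $n$. Let $q=q_A$ and, by (1),

$$L=L(A)^+=\mathsf{lan}_q^+.$$

Write $u\equiv v$ if $c[u]\in L\Leftrightarrow c[v]\in L$ for all contexts $c$. Since contexts compose, replacing a subtree by an equivalent one gives an equivalent tree. Call a tree *live* if it is a subtree of a tree in $L$. Subtrees of live trees are live, and so are trees equivalent to live trees.

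For live $u$, let $\mu(u)$ be the least tree equivalent to $u$. Define the set of representatives and the kernel by

$$M=\{\mu(u)\mid u\text{ live}\},\qquad K=M\cup\{f(r_1,\dots,r_k)\text{ live}\mid r_1,\dots,r_k\in M\}.$$

We choose the following *witnesses*:

- **(W1)** for each $u\in K$, a tree of $L$ with subtree $u$, taking $u$ itself if $u\in L$;
- **(W2)** for each $u\in K$ and $r\in M$ with $u\not\equiv r$, the trees $c[u]$ and $c[r]$, for one context $c$ that puts exactly one of them in $L$.

The characteristic sample consists of the examples that cover them:

$$\mathsf{char}(A)=\{\pi(w)\times q(\pi(w))\mid w\text{ a witness}\}.$$

**Lemma 2.** *The sample $\mathsf{char}(A)$ has at most $16n^2$ elements.*

**Proof:** Every live tree evaluates to exactly one state of $A$. Two trees that evaluate to the same state, and are both blank or both non-blank, are equivalent. So at most two members of $M$ evaluate to any given state. Consequently, each rule of $A$ is used at the root of at most four trees $f(r_1,\dots,r_k)$ with all $r_i\in M$. Hence $|M|\le 2n$ and $|K|\le 4n$. Each $u\in K$ contributes at most $1+2(|M|-1)\le 4n$ witnesses. □

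### 4.4. Identification

**Lemma 3.** *If $\mathsf{char}(A)\subseteq S\subseteq\mathsf{lan}_q$, then the automaton $H$ of Fig. 1 recognizes $L$.*

**Proof:** Since $S^+\subseteq L$, all trees in $U$ are live. The sample covers all witnesses, so (2) yields three facts:

- (a) $K\subseteq U$ and $M\cap S^+=M\cap L$, by (W1).
- (b) Inequivalent trees $u\in K$ and $r\in M$ conflict, by (W2).
- (c) Equivalent trees never conflict.

*States.* We show by induction along the scan that $u\in U$ is added to $R$ if and only if $u\in M$. As $M\subseteq U$, the induction hypothesis says that $R=\{r\in M\mid r<u\}$ when $u$ is examined. If $u\in M$, it is inequivalent to all these trees, so it is added by (b). Otherwise $\mu(u)<u$ already belongs to $R$, so $u$ is not added, by (c). Thus the states of $H$ are $M$, and by (a) its final states are $M\cap L$.

*Rules.* The set $U$ contains $K$ and only live trees. So the left-hand sides of $H$ are exactly the live trees $u=f(r_1,\dots,r_k)$ with all $r_i\in M$. By (b) and (c), the only state not in conflict with such a $u$ is $\mu(u)$. Since a tree equivalent to a member of $M$ is live, we obtain for all $r_1,\dots,r_k,r\in M$:

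$$f(r_1,\dots,r_k)\to r\text{ is a rule of }H\quad\Longleftrightarrow\quad f(r_1,\dots,r_k)\equiv r. \tag{3}$$

*Language.* We show by induction on $u=f(u_1,\dots,u_k)$ that $u$ evaluates to $r\in M$ if and only if $u\equiv r$. Suppose that $u$ evaluates to $r$ through the rule $f(r_1,\dots,r_k)\to r$. Then $u_i\equiv r_i$ by induction, so $u\equiv f(r_1,\dots,r_k)\equiv r$ by (3). Conversely, suppose that $u\equiv r$. Then $u$ is live, so each $u_i$ is live and evaluates to $r_i=\mu(u_i)$ by induction. As $f(r_1,\dots,r_k)\equiv u\equiv r$, (3) provides the rule that evaluates $u$ to $r$.

So $H$ accepts exactly the trees equivalent to a member of $M\cap L$. The empty context shows that $L$ is a union of equivalence classes, and each of these has its representative in $M$. Hence $L(H)=L$. □

**Theorem 1** (Carme et al., 2007, with explicit bounds). *Queries represented by deterministic* NSTT*s are identifiable in the sense of Definition 2. The learner takes time $O(m^3)$ on samples of size $m$, and a target of size $n$ has a characteristic sample of cardinality at most $16n^2$.*

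**Proof:** Lemma 1 gives the first property and Lemma 2 the bound on the cardinality. Let $\mathsf{char}(A)\subseteq S\subseteq\mathsf{lan}_q$. By Lemma 3, $L(H)=\mathsf{lan}_q^+$. This language contains $S^+$, and $L(H)\cup S$ is functional because it is a subset of $\mathsf{lan}_q$. So the learner outputs $H$, and $q_H=q$ by (1). □

## 5. Conclusion

We have proved the identification theorem for deterministic NSTTs from the definitions, with a learner that:

- builds one hypothesis and never revises it;
- performs one functionality test;
- runs in time $O(m^3)$, where Carme et al. state $O(m^5)$ for their algorithm tRPNI;
- needs quadratically many examples, independently of the size of the alphabet.

The theorem asks only for the existence of a learner, and ours is designed to make the proof short. On a sample that is not characteristic it may merely memorize the examples, so we do not propose it as a practical replacement for tRPNI. The results of Carme et al. on active learning and on expressiveness are separate, and we have not treated them.

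## A. The cost of accepting blank examples

Carme et al. (2007, Lemma 3 and Theorem 1) derive their characteristic sample from the one that RPNI provides for $\mathsf{lan}_q$. The resulting bound is polynomial in the size of a deterministic automaton for $\mathsf{lan}_q$. This alone does not give a bound polynomial in the size of an arbitrary NSTT for $q$, as the next proposition shows. It is the reason why we learn $\mathsf{lan}_q^+$ instead.

**Proposition 2.** *For every $\ell\ge1$, some query $q$ on unranked trees is defined by a deterministic* NSTT *of size $O(\ell)$, while every deterministic automaton for $\mathsf{lan}_q$ has at least $2^\ell$ states.*

**Proof:** Consider trees with root $g$ whose children are leaves labeled $a$ or $b$. Let $q$ select the $\ell$-th child from the right if it exists and is labeled $a$. In all other cases, and on all other trees, $q$ selects nothing. The deterministic automaton with final state $p_\ell$ and rules

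$$a_0\to x,\qquad b_0\to x,\qquad a_1\to y,\qquad g_0\to p_0,$$

$$@(p_0,x)\to p_0,\qquad @(p_0,y)\to p_1,\qquad @(p_i,x)\to p_{i+1}\quad(1\le i<\ell)$$

recognizes $\mathsf{lan}_q^+$, so it is an NSTT for $q$.

Now take a deterministic automaton for $\mathsf{lan}_q$. For $w\in\{a,b\}^\ell$, let $s_w$ be the blank tree with root $g$ whose children spell $w$. Appending $\ell$ children $b_0$ gives a tree in $\mathsf{lan}_q$, so $s_w$ evaluates to some state. If $w$ and $w'$ differ at position $i$, appending $i-1$ children $b_0$ to both $s_w$ and $s_{w'}$ puts exactly one of them in $\mathsf{lan}_q$. The $2^\ell$ trees $s_w$ therefore evaluate to distinct states. □
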